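\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\lu}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Ld}{L_{\mathrm d}}
\newcommand{\ch}{c_{\mathrm h}}
\newcommand{\Lh}{L_{\mathrm h}}
\newcommand{\uf}{u^{\mathrm f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Quartic and linear rates for inexact dual methods
under Slater's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dual methods for strongly convex problems whose constraints
have a Slater point and a Jacobian bounded in Frobenius norm. For this
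class, the inexact dual fast gradient method of Necoara and Nedelcu
finds a nearly feasible $\epsilon$-solution from
$\Oh(\epsilon^{-1/2})$ inner problems, each solved to accuracy of order
$\epsilon^{3/2}$. Under the same assumptions we give a level method that
finds an exactly feasible $\epsilon$-solution from
$\Oh(\epsilon^{-1/4})$ inner problems, each solved to accuracy of order
$\epsilon^{5/4}$. The rate thus improves from $\Oh(1/k^2)$ to
$\Oh(1/k^4)$. A two-stage variant converges linearly, with inner accuracy
of order $\epsilon$ and without any error bound hypothesis. None of the
estimates depends explicitly on the number of variables or constraints.
A lower bound for quadratic programs shows that the exponent $1/4$ and
the tradeoff with the inner accuracy are optimal for deterministic dual
methods, up to the point where linear convergence takes over.
\end{abstract}

\section{Introduction}

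In dual decomposition a coordinator puts prices on the coupling
constraints of a large problem, the subsystems minimize the resulting
Lagrangian, and the prices are revised. Every inner problem costs a round
of local optimization and communication. In applications such as model
predictive control (MPC) one wants to bound in advance how many rounds
are needed, and how accurate they must be, to obtain a feasible and
nearly optimal input.

Necoara and Nedelcu \cite{NN} gave such bounds for a strongly convex
objective and convex constraints with a Slater point and a Jacobian
bounded in Frobenius norm. Let $\Ld$ be their Lipschitz constant for the
dual gradient, let $R$ bound the norm of an optimal multiplier, and put
$K=\Ld R^2/\epsilon$. Their main result \cite[Section 2.3]{NN} is that
$\Oh(K^{1/2})$ steps of an inexact dual fast gradient method, with inner
accuracy of order $\epsilon K^{-1/2}$, make primal suboptimality, dual
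suboptimality and constraint violation of order $\epsilon$. The analysis
rests on the inexact oracles of \cite{DGN}. For a computable $R$ they use
the bound supplied by the Slater point \cite{NO}.

The order $\epsilon^{-1/2}$ has since been obtained for the total number
of matrix-vector products by several primal-dual methods
\cite{BDL,HA,ZL}. It is optimal when the constraint matrix is measured in
spectral norm and the multipliers in Euclidean norm \cite{OX}. Linear
rates are known for dual cutting plane methods, at a cost that grows at
least linearly with the number of constraints \cite{GGD,UKKL,Xu}, and for
dual gradient methods under an error bound \cite{NN2}.

Two recent lines of work go below $\epsilon^{-1/2}$ in other settings,
and they are the closest to ours. First, a convex function that is smooth
in the Euclidean norm can be minimized over an $\ell_1$ ball at the rate
$1/k^3$, up to logarithms. This is due to Mart\'inez-Rubio et al.\
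\cite{MBGM} and Loginov et al.\ \cite{Log}, and for quadratics to Ouyang
\cite{Ou}. It matches the lower bound of \cite{GN}. Second, a bound on a
trace or a Frobenius norm can be exploited by learning the few directions
of large curvature. Liu et al.\ \cite{Liu} obtain in this way the
exponent $1/3$ for quadratics, and Karmarkar, O'Carroll and Sidford
\cite{KOS} use the idea for matrix games.

The assumptions of \cite{NN} contain both structures, because a Slater
point bounds the multipliers in the $\ell_1$ norm. Applying
\cite{MBGM,Log} to the dual problem would give a cubic rate for the dual
value, with exact inner solutions. We show that the two gains can be
compounded, for nonlinear constraints and inexact inner solutions.

\emph{Contribution.} The assumptions of \cite{NN} suffice for all the
upper bounds below.
\begin{enumerate}
\item We construct a method that returns a feasible point and a
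multiplier with duality gap at most $\epsilon$ (Theorem \ref{th_main}).
Apart from additive terms that grow at most logarithmically in
$1/\epsilon$ and vanish for affine constraints, it solves
\begin{itemize}
\item $\Oh(K^{1/4})$ inner problems, if the inner accuracy is of order
$\epsilon K^{-1/4}$;
\item $\Oh(K^{1/3})$ inner problems, if the inner accuracy is only of
order $\epsilon$.
\end{itemize}
\item We show that $\Oh(1+s\ln(2K))$ inner problems also suffice, where
$s=\Ld R/\gamma$ and $\gamma$ is the Slater margin
(Theorem \ref{th_lin}).
\item We prove that for affine constraints the smaller of these estimates
is optimal among deterministic dual methods. The first is tight up to a
constant and the second up to the factor $\ln(2K)$
(Theorem \ref{th_low}).
\end{enumerate}
Our cost measure is the number of inner problems. The update of the
multipliers is centralized and much more expensive than a projected
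gradient step, see Remark \ref{rem_main}.

\emph{Paper outline.} Section \ref{sec_level} develops the level method
and proves the quartic rate. Linear convergence is the subject of Section
\ref{sec_lin} and the lower bound that of Section \ref{sec_low}. Section
\ref{sec_mpc} specializes the results to MPC. One technical lemma is
proved in the Appendix.

\emph{Notation.} The symbol $\|\cdot\|$ stands for the Euclidean norm of
a vector and the spectral norm of a matrix. We write $\|\cdot\|_q$,
$\|\cdot\|_F$ and $\|\cdot\|_*$ for the $\ell_q$, Frobenius and nuclear
norms, and $[x]_+$ for the componentwise positive part. For $B\succ0$ we
put $\|x\|_B^2=\ip{Bx}{x}$, and $\Pi_C^B$ is the projection onto a closed
convex set $C$ in this norm. In estimates written in terms of $K$, the
constants hidden by $\Oh(\cdot)$ are absolute.

\subsection{Problem formulation}

Consider the problem
\begin{equation}\label{primal}
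F^*=\min_{u\in U}\{F(u):\ h(u)\le0\},
\end{equation}
where $U\subseteq\rset^n$ is convex and compact, and $F$ and the
components $h_1,\dots,h_p$ of $h$ are convex and twice differentiable.
We keep the two hypotheses of \cite{NN}.

\begin{assumption}\label{as1}
$F$ is $\sigma$-strongly convex, and $\|\nabla h(u)\|_F\le\ch$ for all
$u\in U$, where $\sigma,\ch>0$.
\end{assumption}

\begin{assumption}\label{as2}
A point $\tilde u\in U$ and a number $\gamma>0$ are given such that
$h_j(\tilde u)\le-\gamma$ for all $j$.
\end{assumption}

For $\lambda\ge0$ let $\lu(u,\lambda)=F(u)+\ip{\lambda}{h(u)}$ and
$d(\lambda)=\min_{u\in U}\lu(u,\lambda)$. Problem \eqref{primal} has a
unique solution $u^*$ and an optimal multiplier $\lambda^*$. They satisfy
$\ip{\lambda^*}{h(u^*)}=0$ and
\begin{equation}\label{growth}
\lu(u,\lambda^*)\ge F^*+\tfrac\sigma2\|u-u^*\|^2\qquad\forall u\in U.
\end{equation}
Assumption \ref{as1} also makes $h$ Lipschitz on $U$ with constant $\ch$.
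We fix $R>0$ with
\begin{equation}\label{R}
R\ge(F(\tilde u)-F^*)/\gamma .
\end{equation}
The computable bound
$\mathcal R_{\mathrm d}=(F(\tilde u)-d(\tilde\lambda))/\gamma$,
$\tilde\lambda\ge0$, used in \cite{NN} satisfies \eqref{R}. From
$F^*\le\lu(\tilde u,\lambda^*)\le F(\tilde u)-\gamma\|\lambda^*\|_1$ we
get the classical estimate $\|\lambda^*\|_1\le R$, see \cite{NO}.

Let $\Lh\ge0$ be the least constant such that
\begin{equation}\label{Lh}
\|\nabla h(u)-\nabla h(u^*)\|\le\Lh\|u-u^*\|\qquad\forall u\in U.
\end{equation}
This is not an additional hypothesis: $\Lh$ is finite because $\nabla h$
is bounded on $U$ and differentiable at $u^*$. It is zero for affine $h$,
and our methods do not need its value. For an outer accuracy $\epsilon>0$
we define
\[
\Ld=\frac{\ch^2}{\sigma},\qquad K=\frac{\Ld R^2}{\epsilon},\qquad
\kappa=\frac{\Lh R}{\sigma},\qquad s=\frac{\Ld R}{\gamma}.
\]

\section{Solving the dual problem using an inexact level method}
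\label{sec_level}

We look for a feasible $u$ and a $\lambda\ge0$ with
$F(u)-d(\lambda)\le\epsilon$. The multipliers are taken from
\[
\Lambda=\{\lambda\ge0:\ \|\lambda\|_q\le R\},\qquad q\in\{1,2\}.
\]
The main case is $q=1$. We carry $q=2$ along for the comparison in Remark
\ref{rem_main}, and in that case \eqref{R} may be replaced by
$R\ge\|\lambda^*\|$. In both cases $\lambda^*\in\Lambda$.

\subsection{Inexact dual information and primal recovery}

Let $\delta\ge0$ be the inner accuracy. A \emph{call} at $\lambda\ge0$
returns a point $\bar u(\lambda)\in U$ with
\begin{equation}\label{inner}
\lu(\bar u(\lambda),\lambda)\le d(\lambda)+\delta,
\end{equation}
together with the values of $F$ and $h$ at that point. This is the inner
criterion of \cite{NN}, with $\delta=\epsilon_{\rm in}/3$. Any point
satisfying \eqref{inner} may be returned.

\begin{lemma}\label{lem_gr}
If $\bar u=\bar u(\lambda)$, then
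$\lu(u,\lambda)-\lu(\bar u,\lambda)\ge\frac\sigma4\|u-\bar u\|^2-2\delta$
for all $u\in U$.
\end{lemma}

\begin{proof}
Strong convexity at the midpoint of $u$ and $\bar u$ gives
\[
\lu(\bar u,\lambda)-\delta\le d(\lambda)\le
\tfrac12\lu(u,\lambda)+\tfrac12\lu(\bar u,\lambda)
-\tfrac\sigma8\|u-\bar u\|^2. \qedhere
\]
\end{proof}

Primal points are recovered from an accuracy certificate, as in
\cite{GGD,NOR}, and made feasible by the usual mixing with the Slater
point. For $u\in U$ and a finite nonempty $W\subseteq U$ put
\[
P(u)=\max_{\lambda\in\Lambda}\lu(u,\lambda),\qquad
\varphi_W=\max_{\lambda\in\Lambda}\min_{u\in W}\lu(u,\lambda).
\]

\begin{lemma}\label{lem_rec}
There is a convex combination $\hat u$ of $W$, with weights computable
from the values of $F$ and $h$ on $W$, such that
$F^*\le P(\hat u)\le\varphi_W$. If $q=1$, then
\[
\uf=\frac{\gamma\hat u+\vartheta\tilde u}{\gamma+\vartheta},
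\qquad\text{where }\ \vartheta=\|[h(\hat u)]_+\|_\infty,
\]
is feasible for \eqref{primal} and $F(\uf)\le\varphi_W$.
\end{lemma}

\begin{proof}
By the minimax theorem there are convex weights $t_u$ with
$\max_{\lambda\in\Lambda}\sum_{u\in W}t_u\lu(u,\lambda)=\varphi_W$. For
$\hat u=\sum t_uu$, convexity gives $P(\hat u)\le\varphi_W$. Also
$P(\hat u)\ge\lu(\hat u,\lambda^*)\ge F^*$.

Let $q=1$, so that $P(\hat u)=F(\hat u)+R\vartheta$. By convexity
$h_j(\uf)\le(\gamma\vartheta-\vartheta\gamma)/(\gamma+\vartheta)=0$. By
convexity and \eqref{R},
\[
F(\uf)-F^*\le
\frac{\gamma(F(\hat u)-F^*)+\vartheta R\gamma}{\gamma+\vartheta}
=\frac{\gamma}{\gamma+\vartheta}\,(P(\hat u)-F^*)
\le\varphi_W-F^*. \qedhere
\]
\end{proof}

\subsection{A dimension-free bound on the number of cuts}

For $\tau>0$ let $\mu$ be the probability measure on $\rset^p$ with the
log-concave density
\begin{equation}\label{mu}
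f(\xi)=\prod_{j=1}^p\frac1{\pi\tau\cosh(\xi_j/\tau)} .
\end{equation}
Let $Q$ be a convex set with $\mu(Q)>0$. We call $c$ a \emph{center} of
$Q$ if $\mu(Q\cap H)\ge\mu(Q)/3$ for every closed half-space $H$ whose
boundary contains $c$. Then also $\mu(Q\cap H)\le2\mu(Q)/3$.

By Gr\"unbaum's inequality, a closed half-space containing the mean of a
log-concave probability density has probability at least $1/e$
\cite[Lemma 5.12]{LV}. Hence the mean of $\mu$ conditioned on $Q$ is a
center. The depth of such means was used in learning theory in
\cite{GNT}. We choose \eqref{mu} because translating this density has a
cost controlled by the $\ell_1$ norm of the translation, while its
fluctuations are controlled by Euclidean norms.

\begin{lemma}[see Appendix]\label{lem_cut}
Let $Q_0=\rset^p$. For $i=1,\dots,M$ let $c_i$ be a center of $Q_{i-1}$
and let $Q_i=\{\lambda\in Q_{i-1}:\ip{a_i}{\lambda-c_i}\ge0\}$. Suppose
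that a matrix $B\succeq I$ and a point $\lambda^\circ$ satisfy
\[
\|a_i\|_{B^{-1}}\le1,\qquad \ip{a_i}{\lambda^\circ-c_i}\ge10\tau
\qquad(i=1,\dots,M).
\]
Then $M\le4\|\lambda^\circ\|_q^q/\tau^q+2\ln\det B$ for $q\in\{1,2\}$.
\end{lemma}

The metric $B$ enters only additively and does not affect the centers. We
can therefore change it during the run without discarding any cut.

\subsection{Inexact dual level method for the outer problem}

The procedure below tries to halve a bound $2\Delta$ on the dual
suboptimality. Its alternative between a cut and an accelerated step
follows the level methods of \cite{Lan,Log,MBGM}. When an accelerated
step is unsuccessful, we dilate the metric in the manner of Shor
\cite{Shor}. Charging such steps to a Frobenius norm is the
``smooth until proven guilty'' principle of \cite{KOS}.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\begin{center}\textbf{Procedure (LS)}$(y,\Delta,m)$\end{center}
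Set $\alpha=\max\{1/m,\,16\delta/\Delta\}$, $\tau=Rm^{-1/q}$ and
$r=10\tau$. Start from $Q=\rset^p$, $B=I$, $W=\emptyset$,
$v=\lu(\bar u(y),y)$, and repeat:
\begin{enumerate}
\item Take a center $c$ of $Q$. Compute $z=\Pi^B_\Lambda(c)$,
$x=(1-\alpha)y+\alpha z$ and $u=\bar u(x)$. Add $u$ to $W$.
\item If $\varphi_W<v+\Delta/2$, stop with \emph{success} and return
$(y,W)$.
\item Compute $z'=\Pi^B_C(c)$, where
$C=\{\lambda\in\Lambda:\lu(u,\lambda)\ge v+\Delta/2\}$.\\
\emph{Cut step:} if $\|z'-c\|_B>r$, set
$Q\leftarrow\{\lambda\in Q:\ip{B(z'-c)}{\lambda-c}\ge0\}$ and go to 1.
\item Compute $x'=(1-\alpha)y+\alpha z'$ and $u'=\bar u(x')$.\\
\emph{Ascent step:} if $\lu(u',x')\ge v+\alpha\Delta/8$, set
$y\leftarrow x'$, $v\leftarrow\lu(u',x')$ and go to 1.
\item \emph{Metric step:} with $g=h(u)-h(u')$, set
$B\leftarrow B+gg^T/\|g\|_{B^{-1}}^2$. If more than $8m$ metric steps
have been made, stop with \emph{failure}.
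\end{enumerate}}}
\end{center}

In the next three lemmas we assume that $m\ge1$ is an integer and that
the input satisfies
\begin{equation}\label{input}
y\in\Lambda,\qquad F^*-d(y)\le2\Delta,\qquad 16\delta\le\Delta .
\end{equation}
Then $1/m\le\alpha\le1$ and $\delta\le\alpha\Delta/16$, and all calls are
made at points of $\Lambda$. The set $C$ is nonempty whenever Step 3 is
reached. The value $v$ never decreases, and at all times
\begin{equation}\label{v}
d(y)\ge v-\delta,\qquad F^*-2\Delta\le v\le F^*+\delta .
\end{equation}
We first record what a metric step reveals.

\begin{lemma}\label{lem_met}
At a metric step, the number $\Gamma=\ip{g}{x'-x}$ satisfies
\begin{gather}
\alpha\Delta/4<\Gamma\le\alpha r\|g\|_{B^{-1}},\label{met1}\\
\sigma\|u-u'\|^2\le4\Gamma,\qquad
\sigma\|u'-u^*\|^2\le8\Delta+4\Gamma,\label{met2}
\end{gather}
where $B$ is the matrix before the update. In particular $g\ne0$, and the
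update doubles $\det B$.
\end{lemma}

\begin{proof}
Since $z'\in\Lambda$ and projections are nonexpansive,
$\|z'-z\|_B\le\|z'-c\|_B\le r$. As $x'-x=\alpha(z'-z)$, the upper bound
in \eqref{met1} follows. Next,
\begin{equation}\label{split}
\Gamma=[\lu(u,x')-\lu(u',x')]+[\lu(u',x)-\lu(u,x)],
\end{equation}
and the second bracket is at least $-\delta$ by \eqref{inner}. From
\eqref{v} and $z'\in C$ we get
\[
\lu(u,x')=(1-\alpha)\lu(u,y)+\alpha\lu(u,z')\ge v+\alpha\Delta/2-\delta .
\]
Therefore
\begin{equation}\label{val}
\lu(u',x')\ge v+\alpha\Delta/2-2\delta-\Gamma .
\end{equation}
The left side is less than $v+\alpha\Delta/8$, so
$\Gamma>3\alpha\Delta/8-2\delta\ge\alpha\Delta/4\ge4\delta$. This proves
\eqref{met1}.

Lemma \ref{lem_gr}, applied to both brackets in \eqref{split}, gives
$\frac\sigma2\|u-u'\|^2\le\Gamma+4\delta\le2\Gamma$. The same lemma,
together with $\lu(u^*,x')\le F^*$, \eqref{val} and \eqref{v}, gives
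\[
\tfrac\sigma4\|u'-u^*\|^2\le F^*-\lu(u',x')+2\delta
\le2\Delta+\Gamma+4\delta-\alpha\Delta/2\le2\Delta+\Gamma .
\]
This proves \eqref{met2}. Finally,
$\det(B+bb^T)=(1+\|b\|^2_{B^{-1}})\det B$ for every vector $b$.
\end{proof}

The next lemma bounds the cost of one run, whatever its outcome.

\begin{lemma}\label{lem_cost}
Procedure {\rm(LS)} stops after at most $70m$ calls. On success, its
output satisfies $F^*\le\varphi_W\le d(y)+\Delta$.
\end{lemma}

\begin{proof}
There are at most $8m+1\le9m$ metric steps. By \eqref{v}, the number of
ascent steps is at most $8(2\Delta+\delta)/(\alpha\Delta)\le16m+\frac12$,
hence at most $16m$.

Consider the moment of the $M$th cut step. The test in Step 2 has just
been negative, so some $\lambda^\circ\in\Lambda$ satisfies
$\lu(u,\lambda^\circ)\ge v+\Delta/2$ for all $u\in W$. Since $v$ never
decreases, $\lambda^\circ$ belongs to every set $C$ used so far. Let
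$B_i,c_i,z_i'$ be the data of the $i$th cut, and put
$a_i=B_i(z_i'-c_i)/\|z_i'-c_i\|_{B_i}$. The optimality condition for the
projection $z_i'$ gives $\ip{a_i}{\lambda^\circ-z_i'}\ge0$, and hence
\[
\ip{a_i}{\lambda^\circ-c_i}\ge\|z_i'-c_i\|_{B_i}>10\tau .
\]
The current matrix satisfies $B\succeq B_i$, so
$\|a_i\|_{B^{-1}}\le\|a_i\|_{B_i^{-1}}=1$. Moreover
$\|\lambda^\circ\|_q^q/\tau^q\le m$ and $\det B\le2^{9m}$. Lemma
\ref{lem_cut} yields $M\le4m+18m\ln2\le17m$.

A cut step uses one call, and an ascent or metric step uses two. With the
initial call and the call of a final successful iteration, the total is
at most $17m+2(16m+9m)+2\le70m$. On success, Lemma \ref{lem_rec} and
\eqref{v} give $F^*\le\varphi_W<v+\Delta/2\le d(y)+\Delta$.
\end{proof}

It remains to find values of $m$ for which failure is impossible. The
Frobenius norm is used in case (b) below.

\begin{lemma}\label{lem_suc}
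Let $K_\Delta=\Ld R^2/\Delta$. Procedure {\rm(LS)} succeeds if one of the
following conditions holds:
\begin{itemize}
\item[\rm(a)] $m^{2/q}\ge1600\,\alpha K_\Delta$;
\item[\rm(b)] $m^{2/q+1}\ge1600\,\alpha K_\Delta$ and
$m^{2/q-1}\ge(480\,\kappa\alpha)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Define $\theta>0$ by $\theta^2=16\alpha r^2/(\sigma\Delta)$, so that
$\ch^2\theta^2=1600\,\alpha K_\Delta m^{-2/q}$. At a metric step, Lemma
\ref{lem_met} gives
\begin{equation}\label{ratio}
\frac{\|u-u'\|^2}{\|g\|^2_{B^{-1}}}
\le\frac{4\Gamma}{\sigma}\cdot\frac{\alpha^2r^2}{\Gamma^2}<\theta^2 .
\end{equation}
We also have $\|g\|_{B^{-1}}\le\|g\|\le\ch\|u-u'\|$. Thus a metric step
forces $\ch\theta>1$, and under (a) there is none.

Assume (b), so that $\ch^2\theta^2\le m$. We first show that metric steps
occur only near $u^*$. By Lemma \ref{lem_met},
$\Gamma^2\le\alpha^2r^2\ch^2\|u-u'\|^2\le4\alpha^2r^2\ch^2\Gamma/\sigma$.
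Hence
\[
\Gamma\le\alpha\Delta\ch^2\theta^2/4\le m\alpha\Delta/4 .
\]
Put $\rho=\sqrt{m\alpha\Delta/\sigma}$. Since $m\alpha\ge1$, the
inequalities \eqref{met2} give $\|u-u'\|\le\rho$ and
$\|u'-u^*\|\le3\rho$. The segment $[u,u']$ therefore lies within distance
$4\rho$ of $u^*$. Integrating $\nabla h$ along it, and using \eqref{Lh}
and \eqref{ratio}, we obtain
\begin{equation}\label{dec}
\frac{g}{\|g\|_{B^{-1}}}=\nabla h(u^*)w+e,\qquad
w=\frac{u-u'}{\|g\|_{B^{-1}}},\qquad
\|w\|\le\theta,\qquad \|e\|\le4\rho\Lh\theta .
\end{equation}
By the second part of (b),
$(4\rho\Lh\theta)^2=(160\,\kappa\alpha)^2m^{1-2/q}\le1/9$.

Suppose that $\ell\ge1$ metric steps have been made. Collect the
corresponding vectors $g/\|g\|_{B^{-1}}$, $w$ and $e$ from \eqref{dec} as
the columns of matrices $Y$, $Z$ and $E$. Then $B=I+YY^T$ and
$Y=\nabla h(u^*)Z+E$. Apply the inequality $\ln(1+t^2)\le t$, $t\ge0$, to
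the singular values of $Y$. Since $\|E\|_*$ is at most the sum of the
norms of the columns of $E$, we get
\[
\ell\ln2=\ln\det B\le\|Y\|_*
\le\|\nabla h(u^*)\|_F\|Z\|_F+\|E\|_*
\le\ch\theta\sqrt\ell+\frac\ell3\le\sqrt{m\ell}+\frac\ell3 .
\]
Hence $\ell\le m/(\ln2-\frac13)^2<8m$, and the procedure does not fail.
\end{proof}

The complete method halves $\Delta$ and finds $m$ by doubling. It uses
none of the constants $\sigma$, $\ch$ and $\Lh$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\begin{center}\textbf{Algorithm (IDL)}$(\epsilon)$\end{center}
\begin{enumerate}
\item Set $y=0$ and $u^0=\bar u(0)$. Let $J\ge0$ be the least integer
with $2^J\epsilon\ge P(u^0)-F(u^0)$.
\item For $\Delta=2^J\epsilon,\,2^{J-1}\epsilon,\dots,\epsilon$: run
(LS)$(y,\Delta,m)$ from the same $y$ with $m=1,2,4,\dots$ until it
succeeds, and let $(y,W)$ be its output.
\item Return $\hat\lambda=y$ and the point $\uf$ (for $q=2$, the point
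$\hat u$) that Lemma \ref{lem_rec} builds from $W$.
\end{enumerate}}}
\end{center}

We can now state the main result.

\begin{theorem}\label{th_main}
Let Assumptions \ref{as1} and \ref{as2} hold, let $R$ satisfy \eqref{R},
and let $0<\epsilon\le\Ld R^2$ and $0\le\delta\le\epsilon/16$. Then
Algorithm {\rm(IDL)} with $q=1$ returns $\uf\in U$ and $\hat\lambda\ge0$
such that
\begin{equation}\label{goal}
h(\uf)\le0,\qquad F(\uf)-d(\hat\lambda)\le\epsilon .
\end{equation}
The number $N$ of calls satisfies
\begin{equation}\label{quartic}
N=\Oh\Big(K^{1/4}+(K\delta/\epsilon)^{1/3}
+\kappa^{2/3}\ln(2K)+(\kappa\delta/\epsilon)^2\Big)
\end{equation}
and also, uniformly in $\kappa$,
\begin{equation}\label{cubic}
N=\Oh\big(K^{1/3}+(K\delta/\epsilon)^{1/2}\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $X=P(u^0)-F(u^0)\ge0$. Since $F^*\le P(u^0)$, we have
$F^*-d(0)\le X+\delta\le2\cdot2^J\epsilon$. Thus \eqref{input} holds for
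the first value of $\Delta$. By Lemma \ref{lem_cost} it holds for each
later value, and at the end $\varphi_W\le d(\hat\lambda)+\epsilon$. Lemma
\ref{lem_rec} then gives \eqref{goal}.

We next bound $J$. As $h(u^*)\le0$, we have
$X\le R\|[h(u^0)]_+\|\le R\ch\|u^0-u^*\|$. Lemma \ref{lem_gr} gives
$\frac\sigma4\|u^0-u^*\|^2\le F^*-F(u^0)+2\delta\le X+2\delta$. Hence
$X^2\le4\Ld R^2(X+2\delta)$. Since $\delta\le\Ld R^2/16$, it follows that
$X\le5\Ld R^2$ and $J\le\log_2(10K)$.

Fix $\Delta=2^j\epsilon$, so that $K_\Delta=2^{-j}K$. Inserting the two
possible values of $\alpha$, we see that condition (b) of Lemma
\ref{lem_suc} holds for every $m\ge m_\Delta$, where
\[
m_\Delta=\max\Big\{1,\ (1600K_\Delta)^{\frac14},\
\Big(25600K_\Delta\frac\delta\Delta\Big)^{\frac13},\
(480\kappa)^{\frac23},\ \Big(7680\kappa\frac\delta\Delta\Big)^2\Big\}.
\]
The doubling therefore ends with $m<2m_\Delta$, and by Lemma
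\ref{lem_cost} it uses at most $280m_\Delta$ calls. Now sum over
$j=0,\dots,J$. The second, third and fifth entries of the maximum decay
geometrically in $j$. The other two contribute
$\Oh((1+\kappa^{2/3})\ln(2K))$. Since $K\ge1$, we have
$\ln(2K)=\Oh(K^{1/4})$, and \eqref{quartic} follows.

Condition (a) holds as soon as $m^3\ge1600K_\Delta$ and
$m^2\ge25600K_\Delta\delta/\Delta$. The same summation gives
\eqref{cubic}.
\end{proof}

By weak duality, \eqref{goal} bounds both $F(\uf)-F^*$ and
$F^*-d(\hat\lambda)$ by $\epsilon$. Two choices of the inner accuracy are
of interest:
\begin{align*}
\delta&=\epsilon K^{-1/4}/16: &
N&=\Oh\big(K^{1/4}+\kappa^{2/3}\ln(2K)+\kappa^2K^{-1/2}\big),\\
\delta&=\epsilon/16: &
N&=\Oh\big(K^{1/3}+\kappa^{2/3}\ln(2K)+\kappa^2\big).
\end{align*}
Since $\kappa$ does not depend on $\epsilon$, the first choice gives the
quartic rate, with a looser inner accuracy than the fast method of
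\cite{NN} requires. The second uses the order of inner accuracy of the
plain gradient method of \cite{NN}, for which the count there is
$\Oh(K)$. The exponent $1/3$ in \eqref{cubic} is the one known from
\cite{MBGM,Log}. We record that estimate as a safeguard for large
$\kappa$ and for use in Section \ref{sec_lin}. Its proof needs only a
bound on the spectral norm of $\nabla h$.

\begin{remark}\label{rem_main}
(i) The gain does not depend on using the Slater bound in place of
$\|\lambda^*\|$, which may be much smaller. Take $q=2$ and any positive
$R\ge2\|\lambda^*\|$. The output satisfies
$P(\hat u)-d(\hat\lambda)\le\epsilon$. Since
$P(\hat u)=F(\hat u)+R\|[h(\hat u)]_+\|$ and
$F(\hat u)\ge F^*-\|\lambda^*\|\,\|[h(\hat u)]_+\|$, we obtain
\[
|F(\hat u)-F^*|\le\epsilon,\qquad\|[h(\hat u)]_+\|\le2\epsilon/R,\qquad
F^*-d(\hat\lambda)\le\epsilon .
\]
In the proof above, condition (a) now gives
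$N=\Oh(K^{1/2}+K\delta/\epsilon)$, which contains the estimate of
\cite{NN} up to constants. If $7680\kappa\delta\le\epsilon$, condition
(b) gives $N=\Oh(K^{1/3}+(K\delta/\epsilon)^{1/2}+\kappa\ln(2K))$.

(ii) Suppose that $\nabla_u\lu(\cdot,\lambda)$ is Lipschitz uniformly for
$\lambda\in\Lambda$. Then a linearly convergent inner solver, such as the
one in \cite[Section 3]{NN}, meets \eqref{inner} in a number of steps
proportional to $\ln(1/\delta)$. The total number of gradients of the
Lagrangian is then of order $\epsilon^{-1/4}\ln(1/\epsilon)$.

(iii) For $q=1$ an iteration requires a linear program, two convex
quadratic programs and a center. None of these needs a call. Centers can
be found with high probability by sampling from log-concave densities
\cite{BV,LV}. We do not analyze this arithmetic cost, and we have not
optimized the constants.
\end{remark}

\section{Linear convergence using constraint screening}\label{sec_lin}

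A constraint that is nearly active has risen by about $\gamma$ from its
value at $\tilde u$, so its gradient cannot be small. The Frobenius bound
allows only $\Oh(s)$ such constraints. We identify them from a solution
of moderate accuracy, in the spirit of safe screening \cite{FGS}, and
finish with the classical center of gravity method \cite{Lev}. Dual
cutting plane methods with inexact inner solutions are studied in
\cite{GGD,UKKL,Xu}. What is new here is that $s$ replaces $p$.

\begin{theorem}\label{th_lin}
Under the hypotheses of Theorem \ref{th_main}, and with $\Ld$ known, a
pair satisfying \eqref{goal} can be computed with $\Oh(1+s\ln(2K))$ calls
and $\Oh(1)$ further evaluations of $h$.
\end{theorem}

\begin{proof}
Let $\epsilon_1=\min\{\gamma^2/(32\Ld),\Ld R^2\}$, so that
$\Ld R^2/\epsilon_1=\max\{32s^2,1\}$. By \eqref{cubic}, Algorithm (IDL)
with accuracy $\max\{\epsilon,\epsilon_1\}$ makes $\Oh(1+s)$ calls. If
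$\epsilon\ge\epsilon_1$ we are done. Otherwise let $u^1$ be the feasible
point it returns.

\emph{Screening.} By \eqref{growth},
$\|u^1-u^*\|\le\sqrt{2\epsilon_1/\sigma}\le\gamma/(4\ch)$. Define
$A=\{j:h_j(u^1)\ge-\gamma/2\}$. The Lipschitz continuity of $h$ shows
that
\begin{equation}\label{safe}
h_j(u)<0\quad\text{if } j\notin A,\ u\in U,\
\|u-u^*\|\le\gamma/(4\ch),
\end{equation}
and that $h_j(u^*)\ge-\gamma$ for $j\in A$. By \eqref{safe},
$\lambda_j^*=0$ for $j\notin A$. So the reduced problem, which keeps only
the constraints in $A$, has the same solution and optimal value as
\eqref{primal}.

For $j\in A$, convexity gives
$\gamma/2\le h_j(u^1)-h_j(\tilde u)\le\|\nabla h_j(u^1)\|\,\|u^1-\tilde u\|$.
By \eqref{growth} and \eqref{R},
$\|\tilde u-u^*\|^2\le2R\gamma/\sigma$. Squaring and summing over $A$, we
get
\[
|A|\le\frac{4\ch^2}{\gamma^2}\|u^1-\tilde u\|^2
\le\frac{8\ch^2}{\gamma^2}
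\Big(\frac{\gamma^2}{16\ch^2}+\frac{2R\gamma}{\sigma}\Big)
=\frac12+16s .
\]

\emph{The reduced problem.} Let
$\Lambda_A=\{\lambda\in\Lambda:\lambda_j=0\ \forall j\notin A\}$, and
define $\varphi_W$ with $\Lambda_A$ in place of $\Lambda$. We construct
$W$ and $\hat\lambda$ with $\varphi_W\le d(\hat\lambda)+\epsilon$. If $A$
is empty, one call at $\hat\lambda=0$ does this. Otherwise $s\ge1/32$, so
$|A|\le32s$ and $\gamma R\le32\Ld R^2$.

For $\lambda\in\Lambda_A$ and $u\in U$, \eqref{growth} and
$\ip{\lambda^*}{h(u^*)}=0$ give
\[
\lu(u,\lambda)\ge F^*+\tfrac\sigma2\|u-u^*\|^2+\ip{\lambda}{h(u^*)}
-\ch\|\lambda-\lambda^*\|\,\|u-u^*\| .
\]
Minimizing over $\|u-u^*\|$ and using $\|\lambda-\lambda^*\|^2\le2R^2$,
we obtain
\begin{equation}\label{range}
d(\lambda)\ge F^*-\gamma R-\Ld R^2\ge F^*-33\Ld R^2
\qquad\forall\lambda\in\Lambda_A .
\end{equation}

Start from $Q_0=\Lambda_A$. Let $z_i$ be the center of gravity of
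$Q_{i-1}$ for the $|A|$-dimensional volume, and put
\[
u_i=\bar u(z_i),\qquad
Q_i=\{\lambda\in Q_{i-1}:\lu(u_i,\lambda)>\lu(u_i,z_i)\}.
\]
By Gr\"unbaum's inequality,
$\operatorname{vol}Q_i\le\frac23\operatorname{vol}Q_{i-1}$. Let
$t=1/(100K)$ and stop at the first $k$ with
$\operatorname{vol}Q_k<t^{|A|}\operatorname{vol}\Lambda_A$. Then
$k=\Oh(s\ln(2K))$. Put $W=\{u_1,\dots,u_k\}$ and
$v=\max_i\lu(u_i,z_i)$, and let $\hat\lambda$ be a point $z_i$ attaining
this maximum. Then $v\le d(\hat\lambda)+\delta\le F^*+\delta$.

The function $\phi=\min_i\lu(u_i,\cdot)$ is concave, is at least $d$, and
is at most $v$ on $\Lambda_A\setminus Q_k$. Let $\lambda^\circ$ maximize
it on $\Lambda_A$. Comparing volumes, we find $\lambda\in\Lambda_A$ with
$(1-t)\lambda^\circ+t\lambda\notin Q_k$. Hence
$(1-t)\varphi_W+t\,d(\lambda)\le v$, and by \eqref{range}
\[
\varphi_W-v\le\frac t{1-t}\,(\delta+33\Ld R^2)\le\frac\epsilon2 .
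\]
Thus $\varphi_W\le d(\hat\lambda)+\epsilon$.

\emph{Feasibility.} Lemma \ref{lem_rec}, applied to the reduced problem,
gives $\uf\in U$ with $h_j(\uf)\le0$ for $j\in A$ and
$F(\uf)\le d(\hat\lambda)+\epsilon$. Since $\lambda^*$ is supported on
$A$, we have $\lu(\uf,\lambda^*)\le F(\uf)\le F^*+\epsilon_1$. Then
\eqref{growth} gives $\|\uf-u^*\|\le\gamma/(4\ch)$, and the remaining
constraints hold by \eqref{safe}.
\end{proof}

\section{Lower bound for inexact dual methods}\label{sec_low}

By a \emph{deterministic dual method} we mean any deterministic rule that
chooses multipliers $\lambda\ge0$, receives the answers to the calls, and
finally outputs a point. It may know $U$, $h$, $\tilde u$, $F(\tilde u)$
and all the constants, but it has no other access to $F$. The
construction below adapts the resisting oracle for maxima of coordinates
\cite{GN,NY} to Assumptions \ref{as1} and \ref{as2}.

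\begin{theorem}\label{th_low}
Let $\sigma,\ch,R,\gamma,\epsilon>0$ and
$0\le\delta\le\epsilon\le R\gamma/25$. Let $N$ be an integer with
\begin{equation}\label{Nlow}
1\le N\le10^{-3}\min\Big\{s,\
\max\big\{K^{1/4},(K\delta/\epsilon)^{1/3}\big\}\Big\}.
\end{equation}
For every deterministic dual method that makes $N$ calls, there are a
quadratic program satisfying Assumptions \ref{as1}, \ref{as2} and
\eqref{R}, and answers satisfying \eqref{inner}, such that the output $u$
is infeasible or $F(u)-F^*>\epsilon$.
\end{theorem}

\begin{proof}
Put $p=9N$, $t=R/25$, $V=2\gamma t$, $\eta=\epsilon/N$ and
$\omega=\eta+\delta$. Then $V\ge2\epsilon$ and $\omega\le2\epsilon$. Let
$U\subseteq\rset^{1+p}$ consist of the points
\[
u=\big(\sqrt{V/\sigma}\,\xi,\ \sqrt{\omega/\sigma}\,x\big),\qquad
\xi\in[0,3],\quad x\ge0,\quad\textstyle\sum_jx_j=1 .
\]
Define
\[
F(u)=\frac V2\xi^2+\frac\omega2\|x\|^2+\ip wx,\qquad
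h_j(u)=\frac{8\epsilon Nx_j+V(1-\xi)}t\quad(j=1,\dots,p).
\]
The entries of $w$ are $\eta,2\eta,\dots,N\eta$, together with $4N$
copies of $2\epsilon$ and $4N$ copies of $16\epsilon$. Only their order
is hidden from the method.

\emph{The assumptions.} The Hessian of $F$ with respect to $u$ is
$\sigma I$, and
\[
\frac{\|\nabla h\|_F^2}{\ch^2}
=\frac{9N}{\Ld}\Big(\frac{64\epsilon^2N^2}{t^2\omega}+\frac V{t^2}\Big)
=\frac{360000N^3}{K/N+K\delta/\epsilon}+\frac{450N}{s}\le1
\]
by \eqref{Nlow}. Let $\tilde u$ correspond to $\xi=2$ and $x_j=1/p$. It
lies in the relative interior of $U$, and
$h_j(\tilde u)=(8\epsilon/9-V)/t\le-\gamma$. The value $F(\tilde u)$ does
not depend on the order of $w$, and
$F(\tilde u)\le2V+17\epsilon\le21\gamma t\le R\gamma$. Since $F^*\ge0$,
\eqref{R} holds.

\emph{The answers.} Let $\lambda$ be the multiplier of the $i$th call.
Among the indices not yet chosen, take an index $j_i$ with the smallest
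$\lambda_j$, and set $w_{j_i}=i\eta$. Return the minimizer of
$\lu(\cdot,\lambda)$ over the points of $U$ whose $x$ is supported on
$\{j_1,\dots,j_i\}$. This answer, with its values of $F$ and $h$, depends
only on the entries of $w$ fixed so far.

The answer satisfies \eqref{inner} for every completion of $w$. Indeed,
take any point of $U$ and move the mass $\zeta\le1$ that $x$ has outside
$\{j_1,\dots,j_i\}$ to the index $j_i$. The term $\ip\lambda{h(u)}$ does
not increase. The term $\ip wx$ decreases by at least $\eta\zeta$,
because all entries not yet fixed are at least $(i+1)\eta$. The term
$\frac\omega2\|x\|^2$ increases by at most $\omega\zeta$. So the
Lagrangian increases by at most $(\omega-\eta)\zeta\le\delta$.

\emph{The output.} Suppose that the output $u$ is feasible, with
coordinates $(\xi,x)$. Among the $8N$ remaining indices, set
$w_j=2\epsilon$ on the $4N$ with the smallest $x_j$, and $w_j=16\epsilon$
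on the others. Let $\beta=x_{j_1}+\dots+x_{j_N}$. Then
$\ip wx\ge8\epsilon(1-\beta)$. Some $x_j$ is at least $\beta/N$, so
feasibility gives $V(\xi-1)\ge8\epsilon\beta$. Therefore
\[
F(u)\ge V/2+V(\xi-1)+\ip wx\ge V/2+8\epsilon .
\]
On the other hand, take $x$ uniform on the $4N$ indices with
$w_j=2\epsilon$, and $\xi=1+2\epsilon/V\le2$. This point is feasible, so
\[
F^*\le\frac V2+2\epsilon+\frac{2\epsilon^2}V+\frac\omega{8N}+2\epsilon
<\frac V2+6\epsilon . \qedhere
\]
\end{proof}

These instances have $\kappa=0$. Hence the terms $K^{1/4}$ and
$(K\delta/\epsilon)^{1/3}$ in \eqref{quartic} are both necessary as long
as they do not exceed $s$. Beyond that point Theorem \ref{th_lin} is
optimal up to its logarithm. In particular, when $K^{1/4}$ is much
smaller than $s$, the count $\Oh(K^{1/4})$ requires
$\delta=\Oh(\epsilon K^{-1/4})$.

\section{Application to MPC for network systems}\label{sec_mpc}

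For linear dynamics, quadratic costs and polyhedral constraints, the
condensed MPC problem at the state $x$ has the form \cite[Section 4.1]{NN}
\[
\min_{u\in U}\big\{\tfrac12u^THu+w(x)^Tu:\ Gu+Ex+g\le0\big\},
\qquad H\succ0 .
\]
Here $\kappa=0$, and we may take $\Ld=\|G\|_F^2/\lambda_{\min}(H)$ and
$R=\mathcal R_{\mathrm d}$. In \cite[Section 4.3]{NN} feasibility is
obtained by tightening the constraints, which introduces powers of $p$.
Table \ref{tab} compares the guarantees. For affine constraints its first
two rows, and also \eqref{cubic}, remain valid with $\|G\|$ in place of
$\|G\|_F$. The last three rows use the Frobenius norm.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}\hline
Method & Inner accuracy & Inner problems\\\hline
Dual gradient with tightening \cite{NN}
 & $\epsilon p^{-1/2}$ & $p^{1/2}K$\\
Dual fast gradient with tightening \cite{NN}
 & $\epsilon p^{-3/4}K^{-1/2}$ & $p^{1/4}K^{1/2}$\\\hline
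Theorem \ref{th_main} & $\epsilon$ & $K^{1/3}$\\
Theorem \ref{th_main} & $\epsilon K^{-1/4}$ & $K^{1/4}$\\
Theorem \ref{th_lin} & $\epsilon$ & $1+s\ln(2K)$\\\hline
\end{tabular}
\caption{Cost of a feasible $\epsilon$-suboptimal input sequence, up to
absolute constants.}\label{tab}
\end{table}

The stability argument of \cite[Section 4.4]{NN} needs a strictly
feasible input. The point $(1-t)\uf+t\tilde u$ with
$t=\min\{1,\epsilon/(R\gamma)\}$ is strictly feasible, and by \eqref{R}
it is $2\epsilon$-suboptimal.

\section{Conclusions}

A Slater point confines the multipliers to a simplex, and a Frobenius
bound on the Jacobian leaves the dual function few directions of large
curvature. Each property adds one power of $k$ to the rate $1/k^2$ of the
inexact dual fast gradient method, and together they also imply linear
convergence. For affine constraints the resulting counts are essentially
optimal among deterministic dual methods. We do not know whether the
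terms containing $\kappa$ in \eqref{quartic} can be removed, or whether
the quartic rate can be reached with a cheap distributed update of the
multipliers.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem_cut}]
Put $r=10\tau$ and $S=\{\xi:|\ip{a_i}\xi|\le r,\ i=1,\dots,M\}$. The
hypotheses give $\lambda^\circ+S\subseteq Q_M$. By the definition of a
center,
\begin{equation}\tag{A.1}\label{A1}
\mu(\lambda^\circ+S)\le(2/3)^M .
\end{equation}
We bound the left side from below in two steps.

\emph{Step 1: removing the translation.} For real $a,b$ we have
$\cosh(a+b)\cosh(a-b)\le\cosh^2a\,\cosh^2b$. Since $S$ is symmetric and
$f$ is even,
\[
\mu(\lambda^\circ+S)
=\int_S\frac{f(\xi+\lambda^\circ)+f(\xi-\lambda^\circ)}2\,d\xi
\ge\int_S\sqrt{f(\xi+\lambda^\circ)f(\xi-\lambda^\circ)}\,d\xi
\ge\frac{\mu(S)}{\prod_j\cosh(\lambda_j^\circ/\tau)} .
\]
As $\ln\cosh t\le\min\{|t|,t^2/2\}\le|t|^q$, it follows that
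\begin{equation}\tag{A.2}\label{A2}
\mu(\lambda^\circ+S)\ge\mu(S)\exp(-\|\lambda^\circ\|_q^q/\tau^q).
\end{equation}

\emph{Step 2: the measure of $S$.} Let $\psi$ be the fourfold convolution
of the indicator of $[-\frac14,\frac14]$, scaled so that $\psi(0)=1$.
Then $0\le\psi\le1$, $\psi$ vanishes outside $[-1,1]$, and
$\psi(t)=1-6t^2+6|t|^3$ for $|t|\le\frac12$. Its Fourier transform is a
positive multiple of $(\sin(x/4)/x)^4$. So $\psi$ is the characteristic
function of a symmetric random variable $T$ with
$\mathbb ET^2=-\psi''(0)=12$.

Let $T_1,\dots,T_M$ be independent copies of $T$, and put
$w=r^{-1}\sum_iT_ia_i$. The function
\[
\Phi(\xi)=\prod_{i=1}^M\psi(\ip{a_i}\xi/r)
=\mathbb E\,e^{\mathrm i\ip w\xi}
\]
takes values in $[0,1]$ and vanishes outside $S$. By Fubini's theorem,
its integral against a probability measure is the expectation of the
characteristic function of that measure at $w$.

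Let $\nu=\pi\tau/2$. The characteristic function of $\mu$ is
$\prod_j1/\cosh(\nu w_j)$, which is at least $\exp(-\nu^2\|w\|^2/2)$.
Write $\mathcal N_\Sigma$ for the centered Gaussian measure with
covariance $\Sigma$. Since $B\succeq I$, the density of
$\mathcal N_{\nu^2I}$ is everywhere at least $(\det B)^{-1/2}$ times that
of $\mathcal N_{\nu^2B^{-1}}$. Hence
\begin{align*}
\mu(S)\ge\int\Phi\,d\mu\ge\int\Phi\,d\mathcal N_{\nu^2I}
&\ge(\det B)^{-1/2}\int\Phi\,d\mathcal N_{\nu^2B^{-1}}\\
&=(\det B)^{-1/2}\,\mathbb E\exp\big(-\nu^2\|w\|_{B^{-1}}^2/2\big).
\end{align*}
Now $\mathbb E\|w\|^2_{B^{-1}}=12r^{-2}\sum_i\|a_i\|^2_{B^{-1}}\le12M/r^2$
and $6\nu^2/r^2=3\pi^2/200<0.15$. By Jensen's inequality,
\begin{equation}\tag{A.3}\label{A3}
\mu(S)\ge(\det B)^{-1/2}e^{-0.15M}.
\end{equation}

Combining \eqref{A1}--\eqref{A3} and using $\ln(3/2)>0.4$, we obtain
$M/4\le\|\lambda^\circ\|_q^q/\tau^q+\frac12\ln\det B$.
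\end{proof}

\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, \emph{First-order methods for problems with $O(1)$
functional constraints can have almost the same convergence rate as for
unconstrained problems}, arXiv:2010.02282, 2020.
\end{thebibliography}

\end{document}
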